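# The Unlabeled Target Identifies the Label's Latent Parents, Children, and Spouses

Claude

*Autonomous unpublished manuscript*

## Abstract

To adapt a classifier through a latent representation, one must know which latent variables cause the label and which are caused by it. For $n$ causally related latent variables under nonlinear mixing, the existing guarantee (Ng et al., 2025a) requires more than $2n$ source domains, faithfulness, and a restriction on the latent graph. We remove all three requirements by using the unlabeled target to identify the representation. Suppose that the label has $C$ classes, that its Markov blanket has $m$ variables, and that its children have parametric mechanisms. A first-order rank condition on the source classifiers then identifies the partition of the blanket for a generic target. This condition can be met with $\lceil m/(C-1)\rceil$ sources, whatever the value of $n$. The target distribution follows under an unmixing condition, which is automatic for a class of Gaussian mechanisms with arbitrary nonlinear means. We prove that this number of sources is optimal and that genericity cannot be dropped. We also treat nonparametric mechanisms spanned by the sources, with a bound that is sharp in the absence of spouses.

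## 1 Introduction

In multi-source domain adaptation, a learner sees the joint distribution of features $X$ and a label $Y\in[C]$ in source domains $u\in[M]$. In the target domain $\tau$ it sees only the distribution of $X$, and it must recover $P^\tau(Y\mid X)$. This is impossible unless something ties the target to the sources. Causal models supply a flexible tie: the mechanisms by which the label produces its effects change in few ways, while the others change freely (Zhang et al., 2013; Stojanov et al., 2019).

For data such as images, these causes and effects are latent. Ng et al. (2025a) handle this case in two steps. Their Theorem 2 uses the sources to split the label's Markov blanket into parents, children, and spouses. Their Theorem 3 takes these blocks and recovers the target distribution, assuming that the children's mechanisms undergo low-dimensional, linearly independent changes.

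The first step is costly. It needs $2n+|\mathcal M|+1$ sources, where $|\mathcal M|$ counts the edges of the latent Markov network, so three sources allow only $n=1$. It restricts intimate neighbors, in a way that the example graph in their Figure 1 already violates. It also shows only that a correct partition exists, whereas the second step must be told which block is which.

In this work, we let the low-dimensional changes and the unlabeled target determine the partition. If a wrong block is declared to be the children, then the target density is confined to a finite-dimensional family along a direction in which it is actually free. A generic target rules this out. The resulting guarantee compares as follows.

| | Ng et al. (2025a), Theorems 2–3 | This work, parametric case |
|---|---|---|
| Sources for the partition | $2n+\lvert\mathcal M\rvert+1$ | $\lceil m/(C-1)\rceil$, optimal |
| Variables outside the blanket | must vary sufficiently | may vary arbitrarily or not at all |
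| Latent graph | faithful, restricted | any DAG in which $Y$ has a child |
| Roles of the blocks | supplied to the second step | identified |
| Changes of the children | finitely many parameters | finitely many arbitrary functions of the other blanket variables |

With 65 classes and three sources, as in Office-Home, our count allows $m\le192$ and any $n$. Our guarantee is for generic targets. We show that the target need not be identifiable otherwise, even under all the assumptions of Ng et al. (2025a).

## 2 Related Works

### 2.1 Domain Adaptation

Target and conditional shift were analyzed causally by Zhang et al. (2013). Stojanov et al. (2019) identify the target when class-conditional distributions vary in a low-dimensional family. Ng et al. (2025a) carry that argument to latent variables, and our final unmixing step is the one used in these two papers.

In sparse joint shift (Chen et al., 2022; Tasche, 2023; see also Teisseyre & Mielniczuk, 2025), the label and some features shift while the conditional law of the other features stays fixed. This corresponds to $q=0$ in our source-spanned model. Chen et al. select the shifted features among observed coordinates. Tasche allows general functions of the features, under a rank condition that must hold given the true and the competing features together. Under unknown mixing, the two together can determine the whole blanket, and that condition then fails.

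### 2.2 Identification of Latent Variables

Kong et al. (2022) and Li et al. (2023) identify conditionally independent latent variables for adaptation. Li et al. already use domain–label pairs as auxiliary values, and our Theorem 1 adapts their first-order argument. For dependent variables, Zhang et al. (2024) use second derivatives and $2n+|\mathcal M|+1$ domains to recover each variable up to its intimate neighbors. Ng et al. (2025b) orient the edges of additive and heteroscedastic noise models using third derivatives and still more domains. Montagna & Locatello (2026) need only two auxiliary environments, but their mixing map is triangular.

The closest precedent for our main argument is Hoyer et al. (2009). They show, for observed variables, that a backward additive noise model confines the density of the cause to a finite-dimensional set. Our notion of genericity and the dimension count in Lemma 2 follow the prevalence method (Sauer et al., 1991; Hunt et al., 1992).

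## 3 A Latent Causal Model with Distribution Shift

We use the generative process of Ng et al. (2025a). In each domain $u\in\mathcal U=[M]\cup\{\tau\}$,

$$
X=g(Z),\qquad p^u(z,c)=p^u(c\mid z_{\rm pa})\prod_{i=1}^n p^u(z_i\mid \mathrm{PA}_i). \tag{1}
$$

Here $g$ is an unknown smooth diffeomorphism from $\mathbb R^n$ onto a submanifold $\mathcal X\subseteq\mathbb R^d$. The parent sets come from an unknown DAG on $(Z,Y)$ shared by all domains. The mechanisms are positive and $C^1$, and $C\ge2$.

We write $Z_{\rm pa}$ and $Z_{\rm ch}$ for the parents and children of $Y$. The spouses $Z_{\rm sps}$ are the latent parents of children that are not themselves children. A spouse may also be a parent of $Y$. These sets together form the blanket $Z_{\rm mb}$, of size $m$.

**Terminal children and their context.** A nonempty set $B\subseteq Z_{\rm ch}$ is *terminal* if no blanket variable outside $B$ descends from it. The last child in a causal order always forms such a set. If no spouse descends from $Y$, one can take $B=Z_{\rm ch}$. A model comes with a terminal set $B$, and we call $A=Z_{\rm mb}\setminus B$ its *context*. Put $k=|A|$ and $\ell=|B|$.

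Let $E$ consist of the latent ancestors of $A$ that lie outside $A$. Then $E$ is disjoint from $B$, and $A\cup B\cup E\cup\{Y\}$ is closed under taking parents. Marginalizing (1) gives

$$
p^u(a,b,c)=p^u(c\mid a_{\rm pa})\,K^u(a,a,c)\,p^u(b\mid a,c), \tag{2}
$$

where $p^u(b\mid a,c)$ is the product of the mechanisms of $B$, and

$$
K^u(a',a,c)=\int\prod_{Z_j\in A}p^u(a'_j\mid\mathrm{PA}_j)\prod_{Z_i\in E}p^u(z_i\mid\mathrm{PA}_i)\,dz_E .
$$

The parents in this integral are evaluated at $(a,z_E,c)$. As a regularity condition, we take $K^u$ to be finite and $C^1$. This is automatic when $E$ is empty.

**Generic domains.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one near zero. List the functions $\varphi((t-t_0)/t_1)$ with rational $t_0$ and rational $t_1>0$ as $\varphi_1,\varphi_2,\dots$. Choose any $\varepsilon_\nu>0$ such that $\sum_\nu\varepsilon_\nu\|\varphi_\nu\|_{C^\nu}\le\delta\le1/2$, and set

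$$
\eta=\sum_\nu\varepsilon_\nu\xi_\nu\varphi_\nu,\qquad \xi_\nu\text{ independent and uniform on }[-1,1].
$$

To *perturb* a domain, draw independent copies $\eta_j,\eta_{jc}$ of $\eta$ and make two changes.

- For each $Z_j\in A$, replace its mechanism by $p^u(\psi_j(z_j)\mid\mathrm{PA}_j)\,\psi_j'(z_j)$, where $\psi_j(t)=t+\int_0^t\eta_j$.
- Multiply $p^u(c\mid z_{\rm pa})$ by $\exp\sum_{Z_j\in Z_{\rm pa}}\eta_{jc}(z_j)$ and renormalize.

The graph, the mixing function, and the mechanisms of $B$ are unchanged, and the perturbation can be arbitrarily small. A statement holds *for a generic target* if, from every starting model, it holds with probability one after the target is perturbed. It holds *for generic domains* if the same is true when all domains are perturbed independently. Its hypotheses refer to the perturbed model.

## 4 Identifiability Theory

Section 4.1 recovers the blanket. Section 4.2 partitions it, which is the main step. Section 4.3 derives the target distribution, and Section 4.4 gives the lower bounds. We write $\hat V\sim V$ when $\hat V=h(V)$ for a diffeomorphism $h$.

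### 4.1 Subspace Identifiability of the Label's Markov Blanket

The source data determine the log-odds

$$
L_{uc}=\log\frac{P^u(Y=c\mid X)}{P^u(Y=1\mid X)},\qquad u\in[M],\quad 2\le c\le C .
$$

By (1), $L=(L_{uc})$ is a function of $Z_{\rm mb}$ alone.

**Assumption 1 (Sufficient changes for $Y$).** The Jacobian $DL$ has rank $m$ on a dense subset of $\mathbb R^m$.

This is Assumption 2 of Ng et al. (2025a), required only on a dense set. We do not use their second-order Assumption 1.

The condition can be met as soon as $M(C-1)\ge m$. For example, take a linear softmax mechanism for $Y$, and Gaussian children whose means are affine in the spouses. The coefficients can be chosen so that $DL(0)$ has rank $m$, and analyticity then gives rank $m$ on a dense set.

A second model of the form (1) on $\mathcal X$ *matches the data* if it has the same law of $(X,Y)$ in every source and the same law of $X$ in the target. Its graph and terminal set are arbitrary. We mark its quantities with hats.

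**Theorem 1 (Subspace identifiability of the blanket).** *Under Assumption 1, every model that matches the data has $\hat m\ge m$. If $\hat m=m$, then $\hat Z_{\rm mb}\sim Z_{\rm mb}$.*

The proof is in Appendix A.

### 4.2 Subspace Identifiability of the Label's Parents, Children, and Spouses

We restrict only the mechanisms of $B$, and only at one context value at a time. The *slice* at $a$ is the array of densities

$$
\mathbf p(a)=(p_{uc})_{u\in\mathcal U,\,c\in[C]},\qquad p_{uc}=p^u(\cdot\mid a,c).
$$

A *change model* $\mathcal F$ is a set of arrays of positive densities, possibly of different dimensions. We require it to be closed under a common change of variables $p_{uc}\mapsto(p_{uc}\circ\beta)\,|\det D\beta|$.

**Assumption 2 (Low-dimensional changes).** Every slice belongs to a given change model $\mathcal F$ of one of two types.

- *Parametric.* There are countably many positive $C^1$ families $(f_{uc}(s;\theta))_{u,c}$. Each has $s$ in a Euclidean space and $\theta$ in an open subset of a Euclidean space. Every member of $\mathcal F$ is obtained from some $f(\cdot\,;\theta)$ by a change of variables.
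- *Source-spanned of order $q$.* There is a positive $C^1$ function $H(y;\alpha)$ on an open subset of a Euclidean space, homogeneous of degree one in $y\in(0,\infty)^{q+1}$. For every member of $\mathcal F$ and every class $c$, some set $I_c$ of $q+1$ sources satisfies
$$
p_{uc}\propto H\big((p_{u'c})_{u'\in I_c};\alpha_{uc}\big)\qquad\text{for all }u\in\mathcal U\setminus I_c .
$$

Any $C^1$ family $P^\alpha(Z_{\rm ch}\mid Y,Z_{\rm sps})$ as in Assumption 4 of Ng et al. (2025a) is parametric: let $\theta$ collect the value of the spouses and the parameters of all domains. The learner need not know which family in the countable list is the true one.

The second type expresses their idea of combining source mechanisms, and it leaves the reference densities nonparametric. Mixtures, $H=\sum_i\alpha_iy_i$, are one example. Exponential families with unknown sufficient statistics are another, with $H=y_0\prod_{i\ge1}(y_i/y_0)^{\alpha_i}$. In both types the parameters may depend on $a$.

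A *fit* is a model that matches the data and has its slices in $\mathcal F$. It is *minimal* if it minimizes $\hat m$ and then $\hat k$. Thus neither $m$ nor $k$ needs to be known.

**Theorem 2 (Identifiability of the partition).** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

1. *$\mathcal F$ is parametric and the target is generic.*
2. *$\mathcal F$ is source-spanned of order $q$, the domains are generic, and*
$$
M\ge q+1+\max\{\lceil k/C\rceil,\ k-|Z_{\rm pa}|\}. \tag{3}
$$

*Then every minimal fit satisfies $\hat A\sim A$ and $(\hat A,\hat B)\sim(A,B)$.*

The proof is in Appendix B. In the first case the sources need not be generic, and Assumption 1 is the only constraint on their number. In both cases a single null set of perturbations is excluded for all fits at once.

To separate parents from spouses, let $B=Z_{\rm ch}$ and write $L=L^{\rm pa}+L^{\rm ch}$, where $L^{\rm pa}_{uc}=\log[p^u(c\mid z_{\rm pa})/p^u(1\mid z_{\rm pa})]$. Then $L^{\rm ch}$ depends only on $(z_{\rm ch},z_{\rm sps})$.

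**Corollary 1 (Parents, children, and spouses).** *In Theorem 2, let $B=Z_{\rm ch}$. Suppose that the Jacobians of $L^{\rm pa}$ and $L^{\rm ch}$ in their own arguments have full column rank on dense sets. This follows from Assumption 1 if no parent is a spouse. Among minimal fits with $\hat B=\hat Z_{\rm ch}$, choose one that minimizes $|\hat Z_{\rm pa}|+|\hat Z_{\rm sps}|$. Then*

$$
\hat Z_{\rm pa}\sim Z_{\rm pa},\qquad \hat Z_{\rm sps}\sim Z_{\rm sps},\qquad(\hat Z_{\rm ch},\hat Z_{\rm sps})\sim(Z_{\rm ch},Z_{\rm sps}).
$$

The blocks here are those named by the fitted graph, so their roles are identified. Mixing of children with spouses is unavoidable on general graphs: in $Y\to Z_1\leftarrow Z_2$, replacing $Z_1$ by $Z_1+Z_2$ gives another minimal fit.

Theorem 2 of Ng et al. (2025a) excludes this mixing through its graph restriction, and it does not use low-dimensional changes. Taken alone, it is therefore not a special case of Corollary 1. Their adaptation guarantee does use low-dimensional changes, and we show next that the remaining mixing is harmless for adaptation.

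### 4.3 Identifiability of the Joint Distribution in the Target Domain

For every DAG, the target posterior at a point with blanket value $(a,b)$ is

$$
P^\tau(Y=c\mid X)=\frac{p^\tau(c\mid a)\,p^\tau(b\mid a,c)}{\sum_{c'}p^\tau(c'\mid a)\,p^\tau(b\mid a,c')}. \tag{4}
$$

Conditioning on the whole context avoids the two conditional independences used in Proposition 1 of Ng et al. (2025a). It remains to unmix the denominator.

**Assumption 3 (Unmixing within a slice).** The following holds for a dense set of values $a$. Let $\mathbf p'\in\mathcal F$ have the same source entries as $\mathbf p(a)$, and let $\pi,\pi'$ be positive probability vectors. If $\sum_c\pi'_cp'_{\tau c}=\sum_c\pi_cp_{\tau c}$, then $\pi'_cp'_{\tau c}=\pi_cp_{\tau c}$ for all $c$.

This asks that the problem on a slice be solvable when the blanket and the context are observed. It is the property that Ng et al. (2025a) obtain from having enough sources to determine the family, together with their linear independence assumption. For mixtures, it holds if the $C$ spaces $\operatorname{span}\{p_{uc}:u\in[M]\}$ are linearly independent.

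**Theorem 3 (Identifiability of the target distribution).** *Under the conditions of Theorem 2 and Assumption 3, every minimal fit satisfies $\hat P^\tau(X,Y)=P^\tau(X,Y)$.*

For a rich family, Assumption 3 may need more sources than Assumption 1. For the following family it does not. Let $\mathcal F_{\rm G}$ consist of the arrays that, after a change of variables, have the form $p_{uc}=N(\mu_{uc},\Sigma_u)$ with

$$
\|\Sigma_1^{-1/2}(\mu_{\tau c}-\mu_{1c})\|<\|\Sigma_1^{-1/2}(\mu_{\tau c}-\mu_{1c'})\|\qquad\text{for all }c'\ne c. \tag{5}
$$

Condition (5) prevents the target classes from exchanging names. The means and covariances may be unknown nonlinear functions of the context that differ in every domain.

**Corollary 2 (Gaussian children).** *Suppose that the slices lie in $\mathcal F_{\rm G}$ and Assumption 1 holds. For a generic target, every minimal fit recovers $P^\tau(X,Y)$. In particular, one source domain can suffice whenever $C>m$.*

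Both proofs are in Appendix C.

### 4.4 Necessity of the Conditions

We first show that a direction missed by the source classifiers cannot in general be recovered from the rest of the data. Let $L^\tau$ denote the target log-odds.

**Theorem 4 (Necessity of the rank condition).** *Let all mechanisms be smooth and $n=m+1$. Let the variable $R$ outside the blanket be a sink with parent set $Z_{\rm mb}$. Suppose that at some $z^0\in\mathbb R^m$:*

- *$DL$ has locally constant rank;*
- *some $v\in\ker DL(z^0)$ satisfies $DL^\tau(z^0)v\ne0$;*
- *the $M+1$ densities of $R$ given $Z_{\rm mb}=z^0$ are linearly independent.*

*Then some fit has the same graph and the same mechanisms for $Y$ and the blanket, but a different target posterior.*

*Whenever $M(C-1)<m$, there is a model with slices in $\mathcal F_{\rm G}$ that satisfies Assumption 3 and meets these three conditions for a generic target.*

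Hence $\lceil m/(C-1)\rceil$ is the exact number of sources for the guarantee of Corollary 2. Nonparametric mechanisms have a second threshold.

**Theorem 5 (Sharpness for source-spanned changes).** *Let $\mathcal F$ be the mixture model of order $q$. Suppose that $M(C-1)\ge k+1$ and $q+1\le M<q+1+\lceil k/C\rceil$. There is a model with $k$ parents, one child, and no other latent variables that has the following property for small $\delta$. Every perturbation of it satisfies Assumptions 1–3 and admits a fit with a different target posterior. This fit has $(\hat m,\hat k)=(m,k)$ and also satisfies Assumptions 1–3.*

Thus (3) cannot be lowered in the absence of spouses. We do not claim that its term $k-|Z_{\rm pa}|$ is optimal.

**Proposition 1 (Necessity of genericity).** *There are two models that produce the same data and have different target posteriors, although both have slices in $\mathcal F_{\rm G}$ and satisfy Assumptions 1–3. Both also satisfy faithfulness and Assumptions 1–5 of Ng et al. (2025a).*

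Here we read their sufficient-change assumptions as the spanning conditions used in their proofs. The example contradicts neither of their theorems. It shows that the two cannot be combined for every target unless the roles of the blocks are supplied. The three results are proved in Appendix D.

## 5 Domain Adaptation Approach

The theory suggests fitting (1) jointly to the labeled sources and the unlabeled target, with the smallest blanket and context, and then predicting by (4). No sparsity constraint on the Markov network is needed. The target must take part in learning the encoder.

Identifiability yields consistency by a standard compactness argument. Suppose that the true model satisfies the conclusions of Theorems 2 and 3. Let $\mathcal Q$ be a class of models on $\mathcal X$ that contains it, with slices in $\mathcal F$, $\hat m\le m$, and $\hat k\le k$. Assume that the tuples $(\hat P^u_{X,Y})_{u\in\mathcal U}$ from $\mathcal Q$ form a compact set in total variation. Choose the member that minimizes the sum of bounded-Lipschitz distances to the $M+1$ observed empirical laws.

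As all sample sizes grow, the empirical laws converge almost surely. Every limit point of the estimates is therefore a fit with $\hat m\le m$ and $\hat k\le k$, and so is minimal. By Theorem 3, the estimated joint target law converges almost surely to $P^\tau_{X,Y}$ in total variation.

## 6 Conclusion

The low-dimensional changes that make a target recoverable also identify the representation needed to recover it. This removes the second-order variability condition, faithfulness, and the graph restriction from the guarantee of Ng et al. (2025a), and it gives sharp source counts that do not depend on the total latent dimension. Our results are theoretical. Convergence rates, efficient algorithms, and the optimal dependence on spouses in (3) remain open.

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** *Let $z$ and $\hat z$ be related by a diffeomorphism of a Euclidean space. Let $\Phi$ be a $C^1$ map that is a function of $z_I$ alone and also a function of $\hat z_J$ alone. If $\partial\Phi/\partial z_I$ has rank $|I|$ on a dense set, then $|J|\ge|I|$. In case of equality, $\hat z_J\sim z_I$.*

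*Proof.* On the dense set, the differentials of the entries of $\Phi$ span $\operatorname{span}(dz_I)$ and lie in $\operatorname{span}(d\hat z_J)$. This gives the inequality. In case of equality the two spans agree there, so $\partial\hat z_J/\partial z_{I^c}=0$ and $\partial z_I/\partial\hat z_{J^c}=0$. By continuity these identities hold everywhere. Hence each of $z_I$ and $\hat z_J$ is a smooth function of the other. ∎

*Proof of Theorem 1.* The two latent vectors are related by the diffeomorphism $\hat g^{-1}\circ g$. The models have the same continuous source log-odds, so $L$ is a function of $Z_{\rm mb}$ and also a function of $\hat Z_{\rm mb}$. Apply Lemma 1 with $\Phi=L$. ∎

## B Proofs of Theorem 2 and Corollary 1

We first show that an overdetermined system almost surely has no solution at which its equations can be perturbed independently. We then show that a wrong partition solves one of countably many such systems.

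From now on, $z=(a,b)\in\mathbb R^m$ denotes a value of the blanket. The vector $\xi$ of all perturbation coefficients lies in $\Xi=[-1,1]^{\mathbb N}$, with the product topology and the uniform product measure. If $k=0$, Theorem 2 follows from Theorem 1, so assume $k\ge1$.

### B.1 Two lemmas on perturbations

**Lemma 2.** *Let $W\subseteq\mathbb R^D\times\Xi$ be open. Let $F:W\to\mathbb R^{D'}$ be continuous with continuous first partial derivatives, where $D'>D$. For almost every $\xi$, there is no $x$ such that $F(x,\xi)=0$ and the vectors $\partial F(x,\xi)/\partial\xi_\nu$ span $\mathbb R^{D'}$.*

*Proof.* Fix a set $J$ of $D'$ indices; there are countably many choices. The set
$$W_J=\{F=0,\ \det(\partial F/\partial\xi_J)\ne0\}$$
is $\sigma$-compact, so its projection to $\Xi$ is measurable.

Fix the coefficients outside $J$, and discard the null set on which some entry of $\xi_J$ equals $\pm1$. By the implicit function theorem, the corresponding section of $W_J$ is covered by countably many graphs $\xi_J=\sigma(x)$ with $\sigma$ of class $C^1$. Since $D<D'$, each $\sigma$ has a null image. Fubini's theorem completes the proof. ∎

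By (2), a perturbed domain has

$$
\log p^u_\xi(z,c)=\log p^u_\xi(c\mid a_{\rm pa})+\sum_{Z_j\in A}\log\psi_j'(a_j)+\log K^u(\psi(a),a,c)+\log p^u(b\mid a,c). \tag{6}
$$

The series defining $\eta$ converges uniformly with all its derivatives. Therefore (6) and its first partial derivatives are jointly continuous in $(z,\xi)$.

**Lemma 3.** *Let $Z_j\in A$, and let $z^1,\dots,z^N$ have distinct $j$-th coordinates. At any $\xi$, let $V$ be the span of the derivatives of the array $(\log p^u_\xi(z^i,c))_{u,c,i}$ with respect to the coefficients. Write $e_{uci}$ for the unit arrays. For every perturbed domain $u$ and every $i$, we have $\sum_ce_{uci}\in V$. If $Z_j$ is a parent of $Y$, then also $e_{uci}\in V$ for every $c$.*

*Proof.* Differentiate (6) with respect to the $\nu$-th coefficient of $\eta_j$ in domain $u$, and divide by $\varepsilon_\nu$. The other domains are unaffected, and in domain $u$ we obtain

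$$
\frac{\varphi_\nu(a_j)}{\psi_j'(a_j)}+\frac{\partial\log K^u}{\partial a'_j}(\psi(a),a,c)\int_0^{a_j}\varphi_\nu .
$$

Choose bumps that equal one at $z^i_j$ and whose supports shrink to that point. The second term tends to zero at all $N$ points. The arrays therefore converge to $\sum_ce_{uci}/\psi_j'(z^i_j)$. This limit lies in $V$, because $V$ is finite-dimensional.

Now let $Z_j$ be a parent. Choose a bump that equals one at $z_j^i$ and vanishes at the other $z^{i'}_j$. Differentiating with respect to its coefficient in $\eta_{jc}$ gives a positive multiple of $e_{uci}-p^u_\xi(c\mid z^i_{\rm pa})\sum_{c'}e_{uc'i}$. Hence $e_{uci}\in V$. ∎

### B.2 Reduction to leaves

The true model is a fit. By Theorem 1, a minimal fit therefore has $\hat m=m$ and $\hat k\le k$, and $(\hat a,\hat b)=h(z)$ for a diffeomorphism $h$. In particular, $\hat\ell\ge\ell$.

Call $\Lambda=h^{-1}(\{\hat a\}\times\mathbb R^{\hat\ell})$ a *leaf*. It suffices to prove that $a$ is constant on every leaf. Indeed, $a$ is then a function of $\hat a$, and Lemma 1 with $\Phi=a$ gives $\hat k=k$ and $\hat A\sim A$.

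Fix a leaf, let $(\hat p_{uc})$ be its fitted slice, and put $w_{uc}=\hat p^u(\hat a,c)>0$. The fit matches the data, and the blanket densities are continuous. Hence at every point of the leaf,

$$
\begin{aligned}
p^u(z,c)&=|\det Dh(z)|\;w_{uc}\,\hat p_{uc}(\hat b)\qquad(u\in[M]),\\
p^\tau(z)&=|\det Dh(z)|\sum_cw_{\tau c}\,\hat p_{\tau c}(\hat b).
\end{aligned} \tag{7}
$$

### B.3 Parametric changes

We define the exceptional null set before choosing a fit. Only the target is perturbed, so $L$ does not depend on $\xi$. The set on which $DL$ has rank $m$ is open and dense. Cover it by countably many open sets $O$, on each of which some subvector $L_I$ of $m$ entries is a $C^1$ diffeomorphism onto an open set.

For each family $f$ in Assumption 2, put $\gamma=(\theta,w)$ and define

$$
\lambda_{uc}(s;\gamma)=\log\frac{w_{uc}f_{uc}(s;\theta)}{w_{u1}f_{u1}(s;\theta)},\qquad
\varrho(s;\gamma)=\log\frac{\sum_cw_{\tau c}f_{\tau c}(s;\theta)}{w_{11}f_{11}(s;\theta)} .
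$$

Wherever $\lambda_I(s;\gamma)\in L_I(O)$, let $\zeta(s;\gamma)=(L_I|_O)^{-1}(\lambda_I(s;\gamma))$. Put $N=\dim\gamma+1$. For rational points $s_1,\dots,s_N$, define

$$
F_i(\gamma,\xi)=\log\frac{p^\tau_\xi(\zeta(s_i;\gamma))}{p^1(\zeta(s_i;\gamma),1)}-\varrho(s_i;\gamma),\qquad i\in[N]. \tag{8}
$$

There are countably many such systems, and each has more equations than unknowns. Exclude the null sets that Lemma 2 assigns to them.

Suppose that some minimal fit has a leaf on which $a$ is not constant. Then $\partial a_j/\partial\hat b\neq0$ on a nonempty open set for some $j$, and this set meets some $O$. Take the leaf through a point of the intersection. Parametrize it as $z(s)$, where $s$ is the variable in which its fitted slice equals $f(\cdot\,;\theta)$. On a small ball of values $s$, we have $z(s)\in O$, and $z_j(s)$ is not constant.

All Jacobian factors cancel in ratios of (7), so on this ball

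$$
L(z(s))=\lambda(s;\gamma),\qquad\log\frac{p^\tau(z(s))}{p^1(z(s),1)}=\varrho(s;\gamma).
$$

The first identity gives $z(s)=\zeta(s;\gamma)$. A nonconstant continuous function on a ball takes infinitely many values at rational points. We can therefore choose rational $s_1,\dots,s_N$ with distinct $z_j(s_i)$. The second identity then says that $F(\gamma,\xi)=0$.

The array $\sum_ce_{\tau ci}$ changes $F_i$ at unit rate and leaves the other equations fixed. By Lemma 3, the derivatives of $F$ in $\xi$ span $\mathbb R^N$. This event was excluded, so the first case is proved. ∎

### B.4 Source-spanned changes

By (7) and the homogeneity of $H$, every point of a leaf satisfies

$$
\begin{aligned}
p^u(z,c)&=\kappa_{uc}\,H\big((p^{u'}(z,c)/w_{u'c})_{u'\in I_c};\alpha_{uc}\big)\qquad(u\in[M]\setminus I_c),\\
p^\tau(z)&=\sum_c\kappa_{\tau c}\,H\big((p^{u'}(z,c)/w_{u'c})_{u'\in I_c};\alpha_{\tau c}\big).
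\end{aligned} \tag{9}
$$

The sets $I_c$ and the vector $\gamma=(w,\kappa,\alpha)$ are constant on the leaf. We regard (9), after taking logarithms and subtracting, as $C(M-q-1)+1$ equations. Put $N=\dim\gamma+|Z_{\rm pa}|+1$.

Suppose that a context coordinate $z_j$ is not constant on a leaf $\Lambda$. Near a point where $dz_j|_\Lambda\ne0$, the leaf is a graph over a ball in some $\hat\ell$ of the $m$ coordinates. Choose points $z^1,\dots,z^N\in\Lambda$ at which these $\hat\ell$ coordinates are rational and the values $z_j^i$ are distinct. We fix the rational coordinates and treat the other coordinates, together with $\gamma$, as unknowns.

*Case 1: some parent of $Y$ is not constant on $\Lambda$.* Take $Z_j$ to be that parent, and impose all of (9) at the $N$ points. There are at most $Nk+\dim\gamma$ unknowns. By (3), there are at least $N(k+1)$ equations, which is more.

For a source $u\notin I_c$, the array $e_{uci}$ changes only equation $(u,c)$ at $z^i$. The array $\sum_ce_{\tau ci}$ changes only the target equation at $z^i$. Both act at unit rate. By Lemma 3, the derivatives in $\xi$ span the space of equations.

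*Case 2: all parents of $Y$ are constant on $\Lambda$.* No parent coordinate is then among the $\hat\ell$ fixed coordinates, and the $N$ points share their parent coordinates. With $k'=k-|Z_{\rm pa}|$, there are at most $Nk'+|Z_{\rm pa}|+\dim\gamma$ unknowns. Keep only the target equation and the equations $(u,1)$ with $u\notin I_1$. By (3), this gives $N(M-q)\ge N(k'+1)$ equations, again more than the unknowns.

For a source $u\notin I_1$, the array $\sum_ce_{uci}$ changes equation $(u,1)$ at $z^i$ at unit rate. Among the other retained equations, it can change only the target equation at $z^i$. That equation is changed on its own by $\sum_ce_{\tau ci}$. Lemma 3 again gives the spanning property.

In both cases the system is specified by finitely many index sets and rational numbers, and it does not otherwise involve the fit. There are thus countably many systems, and Lemma 2 excludes all of them outside one null set. This completes the proof of Theorem 2. ∎

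### B.5 Proof of Corollary 1

Since $B=Z_{\rm ch}$ is terminal, no context variable descends from $Y$. Hence $p^u(c\mid a)=p^u(c\mid z_{\rm pa})$, and the same holds in the fit. Because $\hat A\sim A$, the two models have the same $L^{\rm pa}$ as a function of $X$. They therefore also have the same $L^{\rm ch}=L-L^{\rm pa}$.

Lemma 1, applied to these two maps, gives $|\hat Z_{\rm pa}|\ge|Z_{\rm pa}|$ and $\ell+|\hat Z_{\rm sps}|\ge\ell+|Z_{\rm sps}|$. The true model is one of the candidates, so both are equalities. The lemma now yields the first and third claims.

Next, $\hat Z_{\rm sps}$ is a function of $(Z_{\rm ch},Z_{\rm sps})$ and also a function of $A$. It is therefore a function of $Z_{\rm sps}$ alone. The converse follows by symmetry, which gives the second claim.

Finally, if no parent is a spouse, the two Jacobians are complementary column blocks of $DL$. Assumption 1 then gives each of them full rank. ∎

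## C Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* By Theorem 2, $\hat a=h_1(a)$ and $\hat b=h_2(a,b)$, where each $h_2(a,\cdot)$ is a diffeomorphism. Fix $a$ in the dense set of Assumption 3. Pull the fitted slice at $h_1(a)$ back through $h_2(a,\cdot)$ to obtain $\mathbf p'\in\mathcal F$.

The source laws match, so $\mathbf p'$ has the same source entries as $\mathbf p(a)$. The target laws of $B$ given $A=a$ also match, so

$$
\sum_c\hat p^\tau(c\mid h_1(a))\,p'_{\tau c}=\sum_cp^\tau(c\mid a)\,p_{\tau c}.
$$

By Assumption 3 the sums agree term by term. By (4), the two posteriors agree at $(a,b)$ for all $b$, and by continuity they agree everywhere. The target laws of $X$ agree by definition. ∎

*Proof of Corollary 2.* The model $\mathcal F_{\rm G}$ is parametric, so it suffices to verify Assumption 3. For a dense set of $a$, Assumption 1 gives a point $b$ at which $\partial L/\partial b$ has rank $\ell$. Fix such an $a$, and choose the coordinate $b$ on its slice so that $\mathbf p(a)$ is Gaussian. The map

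$$
b\mapsto\big(\log p_{uc}(b)-\log p_{u1}(b)\big)_{u\in[M],\,c\ge2}
$$

is affine of rank $\ell$, so it has an affine left inverse.

Let $\mathbf p'\in\mathcal F_{\rm G}$ have the same source entries, and let it be Gaussian in a coordinate $s$. The same log-ratios are affine in $s$. Hence $b$ is an invertible affine function of $s$. It follows that $\mathbf p'$ is Gaussian in $b$. Since (5) is invariant under affine maps, $\mathbf p'$ satisfies it with the same $\mu_{1c}$ and $\Sigma_1$.

By (5), the means of $p_{\tau c}$ and $p'_{\tau c}$ lie in the open Voronoi cell of $\mu_{1c}$. These cells are disjoint. Finitely many distinct Gaussian densities are linearly independent (Yakowitz & Spragins, 1968). In an equality of the two mixtures, the terms from each cell must therefore agree separately. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

We construct a change of coordinates that mixes $R$ into the blanket while preserving the source log-odds and every marginal law of the blanket.

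By the constant rank theorem, there are coordinates $(\omega,t)\in\mathbb R^{m-1}\times\mathbb R$ near $z^0$ in which $L$ depends only on $\omega$ and $\partial_t=v$ at $z^0$. On a small box, some entry of $L^\tau$ is strictly monotone in $t$. Let $p^u(\omega,t,r)$ be the density of $(Z_{\rm mb},R)$ in these coordinates.

By linear independence, there are smooth compactly supported functions $\chi_1,\dots,\chi_{M+1}$ of $r$ for which the matrix $\big(\int p^u(z^0,r)\chi_j(r)\,dr\big)_{u,j}$ is invertible. Choose one more such function $\chi_0\ne0$, with support disjoint from theirs. For small $s=(s_0,\dots,s_{M+1})$, define

$$
\Gamma_u(\omega,t,s)=\int\!\!\int_t^{\,t+\sum_js_j\chi_j(r)}p^u(\omega,t',r)\,dt'\,dr,\qquad u\in\mathcal U .
$$

This map is smooth and vanishes at $s=0$. Its derivative in $(s_1,\dots,s_{M+1})$ at $(z^0,0)$ is the invertible matrix above. The implicit function theorem solves $\Gamma=0$ locally as $s_j=\sigma_j(\omega,t,s_0)$ for $j\ge1$. By uniqueness, $\sigma_j(\omega,t,0)=0$.

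Take $s_0=\epsilon\chi(\omega,t)$ for a nonzero bump $\chi$ supported near $z^0$, and let $s(\omega,t)$ be the resulting solution. Define

$$
T(\omega,t,r)=\Big(\omega,\ t+\sum_js_j(\omega,t)\chi_j(r),\ r\Big).
$$

For small $\epsilon$, this map extends by the identity to a diffeomorphism of $\mathbb R^n$. Put $\hat g=g\circ T$, so that $\hat Z=T^{-1}(Z)$. In domain $u$, the density of $\hat Z_{\rm mb}$ minus that of $Z_{\rm mb}$ equals

$$
\frac{\partial}{\partial t}\big[\Gamma_u(\omega,t,s(\omega,t))\big]=0 .
$$

The map $T$ preserves $\omega$, and hence the source posteriors. In each source, $(\hat Z_{\rm mb},Y)$ therefore has the law of $(Z_{\rm mb},Y)$, and $Y$ is independent of $\hat R$ given $\hat Z_{\rm mb}$.

In every domain, give $Y$ and $\hat Z_{\rm mb}$ the original mechanisms, and give $\hat R$ its conditional density given $\hat Z_{\rm mb}$. This defines a fit. At $\hat z=(\omega,t,r)$ with $\chi(\omega,t)\chi_0(r)\ne0$, its target log-odds are $L^\tau(\omega,t)$. The true log-odds at the same observation are $L^\tau(\omega,t+\epsilon\chi(\omega,t)\chi_0(r))$. They differ by strict monotonicity.

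For the last assertion, take $m-1$ parents with smooth mechanisms and one child $B\mid Y=c\sim N(c,1)$ in all domains. Let $R\mid z\sim N(u+\sum_jz_j,1)$, numbering the target $M+1$. These densities are linearly independent. Since $\partial L/\partial b\ne0$, the argument of Appendix C gives Assumption 3.

Choose $z^0$ where the rank of $DL$ is maximal, and hence locally constant. As $M(C-1)<m$, there is a nonzero kernel vector $v$. It has a nonzero parent entry $v_j$, because $\partial L/\partial b\ne0$. Some bump satisfies $\varphi_\nu'(z^0_j)\ne0$. The class-2 entry of $DL^\tau(z^0)v$ is a nonconstant affine function of the coefficient of this bump in $\eta_{j2}$. It is therefore almost surely nonzero. ∎

### D.2 Proof of Theorem 5

**The model.** Let the classes be equally likely. Given $Y=c$ in domain $u$, let $A\sim N(\bar a_{uc},I_k)$ and $B\sim N(\mu_{uc},1)$ be independent. This law factorizes as $A\to Y\to B$, with a complete DAG on $A$. Choose the $\mu_{uc}$ with $u\le q+1$ all distinct. Put $\mu_{uc}=\mu_{1c}$ in the other domains, including the target. Assumptions 2 and 3 then hold.

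The rows of $DL$ are $(\bar a_{uc}-\bar a_{u1},\ \mu_{uc}-\mu_{u1})$. For almost every choice of the source means $\bar a_{uc}$, these rows have rank $k+1$. Also, the vectors $\bar a_{uc}-\bar a_{1c}$ with $q+1<u\le M$ are linearly independent for almost every choice, since there are $C(M-q-1)<k$ of them. Fix a choice with both properties. Take $v\ne0$ orthogonal to the latter vectors, and set $\bar a_{\tau c}=\bar a_{1c}+v$.

Consider any perturbation with small $\delta$. Assumption 1 persists, because $DL$ changes uniformly by $O(\delta)$. Put $\rho_{uc}(a)=p^u(a,c)/p^1(a,c)$. For $q+1<u\le M$ and for $u=\tau$,

$$
p^u(a,b,c)=\rho_{uc}(a)\,p^1(a,b,c). \tag{10}
$$

As $\delta\to0$, the gradient $\nabla\log\rho_{uc}(0)$ tends to $\bar a_{uc}-\bar a_{1c}$, uniformly over perturbations. So the source functions $\rho_{uc}$ in (10) have independent gradients at $0$, and their common kernel contains a vector close to $v$. We can therefore choose coordinates $(\omega,t)$ on a closed box around $0$ in which these functions depend only on $\omega$, while $\partial_t\rho_{\tau c}>0$ for all $c$.

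**A second context.** Let $\chi$ be a nonzero bump supported inside the box. Put $\hat\rho_1=\rho_{\tau1}+\epsilon\chi$ and $\hat\rho_c=\rho_{\tau c}$ for $c\ge2$. For a probability vector $\pi$, consider the equation

$$
\sum_c\pi_c\,\hat\rho_c(\omega,\hat t)=\sum_c\pi_c\,\rho_{\tau c}(\omega,t). \tag{11}
$$

For small $\epsilon$, both sides are increasing with derivatives bounded away from zero, and they agree near the ends of the interval. So (11) has a unique smooth solution $\hat t(\omega,t,\pi)$. It equals $t$ exactly where $\chi=0$. As $\epsilon\to0$, it tends to $t$ in $C^1$ on the product of the box and the closed simplex.

Substitute $\pi=p^1(\cdot\mid a,b)$. This is the softmax of a smooth function of $a$ plus a function of $b$. Each of its derivatives in $a$ is therefore bounded on the box, uniformly in $b$. For small $\epsilon$, the total derivative $\partial\hat t/\partial t$ is thus uniformly close to one. Set $\hat a=(\omega,\hat t)$ in the box and $\hat a=a$ outside it. Then $(a,b)\mapsto(\hat a,b)$ is a diffeomorphism.

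**The fit.** Keep the source laws. In the original coordinates, define the new joint target density to be $\hat\rho_c(\hat a)\,p^1(a,b,c)$. By (10) and (11), its sum over $c$ is $p^\tau(a,b)$, so it matches the data.

Factorize all these laws along the complete DAG in the order $\hat A,Y,B$. The uniform derivative bounds permit differentiation under the integral over $b$. The resulting density of $(\hat A,Y)$ differs from that of $(A,Y)$ only on a compact set. Hence the new mechanisms are positive and smooth.

For the sources in (10), we have $\rho_{uc}(a)=\rho_{uc}(\hat a)$. In these domains and in the new target, the ratio to the joint density of domain 1 is thus a function of $(\hat a,c)$. Their laws of $B$ given $(\hat A,Y)$ equal that of domain 1, so the slices lie in $\mathcal F$.

The fit satisfies Assumption 1 because it has the same log-odds as functions of $X$. Its reference densities on a slice are Gaussian densities with distinct means, multiplied by functions bounded above and away from zero. Comparing their decay as $b\to\infty$ shows that they are linearly independent. This gives Assumption 3.

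Finally, the ratio of the fitted to the true target posterior of class 2 is $\rho_{\tau2}(\omega,\hat t)/\rho_{\tau2}(\omega,t)$. It differs from one wherever $\chi\ne0$. ∎

### D.3 Proof of Proposition 1

Let $n=C=2$, $M=5$, and $X=Z$. In each source, let the classes be equally likely. Given $Y=c$, let $Z_1$ and $Z_2$ be independent with $Z_j\sim N(\mu^u_{jc},\sigma^2_{uj})$, where $\mu^u_{j1}<0<\mu^u_{j2}$. In domain 1, use the densities $n_1=N(-1,1)$ and $n_2=N(1,1)$ for both coordinates.

Choose the remaining parameters so that two conditions hold. For each class, the five natural parameter vectors in $\mathbb R^4$ are affinely independent. The gradients of the log-odds span $\mathbb R^2$. Almost every choice works, and these conditions give both sufficient-change assumptions of Ng et al. (2025a).

Let $W_{cc'}=1/3$ for $c=c'$ and $W_{cc'}=1/6$ otherwise. Consider the two target laws

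$$
p^\tau(z,c)=n_c(z_2)\sum_{c'}W_{cc'}n_{c'}(z_1),\qquad
\hat p^\tau(z,c)=n_c(z_1)\sum_{c'}W_{cc'}n_{c'}(z_2).
$$

They have the same marginal law of $Z$, because $W$ is symmetric. Together with the sources, the first follows $Z_1\to Y\to Z_2$ and the second follows $Z_2\to Y\to Z_1$.

Both models are faithful, since $Y$ is binary and each coordinate has distinct positive class-conditional densities. Neither graph has a latent intimate neighbor. In both, the child's target mechanism equals its mechanism in domain 1, so (5) holds, and Appendix C gives our Assumption 3. The child's two class-conditional families are Gaussians with negative and with positive means. These families are finite-dimensional and linearly independent, which gives Assumptions 4 and 5 of Ng et al. (2025a).

At $z=(0,t)$ with $t\to\infty$, the target posterior of class 2 tends to $1$ in the first model and to $2/3$ in the second. ∎
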